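\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\e}{\varepsilon}
\newcommand{\iy}{\infty}

\begin{document}

\title[A short proof of the entanglement threshold]
{A short proof of the entanglement threshold\\ for random induced states}
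\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho$ be the state on $\C^d\otimes\C^d$ that remains when an
environment $\C^s$ is traced out of a uniformly random pure state.
Aubrun, Szarek and Ye proved that, for large $d$, this state passes
abruptly from typically entangled to typically separable when $s$
crosses a value $s_0(d)$ lying between $cd^3$ and $Cd^3\log^2d$. We give
a short proof of their theorem, including its exponential probability
bounds. The proof also removes the logarithm, so that $s_0(d)$ is of
order exactly $d^3$. An explicit separable decomposition replaces the
$MM^*$-estimate, and the Gram--Schmidt process replaces the limit
theorems of random matrix theory. Apart from textbook facts, the only
result used without proof is Talagrand's transportation inequality for
the Gaussian measure.
\end{abstract}

\maketitle

\section{Introduction}

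Random induced states are a standard model for a quantum system coupled
to an unknown environment \cite{ZS}. One draws a unit vector uniformly
from $\C^d\otimes\C^d\otimes\C^s$ and traces out the last factor. A large
environment pushes the resulting state towards the maximally mixed one.
How large must it be to destroy the entanglement between the two copies
of $\C^d$?

For large $d$, the state is typically entangled when $s=d^2$ \cite{AS},
and typically separable once $s$ is of order roughly $d^4$ \cite{HLW}.
Aubrun, Szarek and Ye \cite{ASY} showed that there is a sharp transition
at a value $s_0(d)$ with $cd^3\leq s_0(d)\leq Cd^3\log^2d$. Their proof,
which is also presented in \cite[Chapter 10]{ABMB}, has three demanding
parts. The upper bound on $s_0$ comes from the $MM^*$-estimate of Banach
space theory, after a symmetrization and a study of the $\ell$-position
of the set of separable states. Sharpness comes from the semicircle law
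and the convergence of extreme eigenvalues for two ensembles, combined
with a quantitative theory of majorization. The probability bound for
small $s$ uses volume estimates and the exact density of the induced
measure. The $MM^*$-estimate has recently been extended to non-symmetric
bodies in isotropic position \cite{Bizeul}, but any general estimate of
this kind loses a power of the logarithm, as the cube shows. Whether
$s_0$ really contains such a factor was asked in
\cite[Section 7.3]{ASY}.

We replace each of the three parts by a short computation. The main
observation is the following. Up to normalization, the random state is
$\sqrt s\,\Id+H$, where $H$ has centered entries of variance $1$. The
operator norm of $H$ is of order $d$, but on \emph{product} unit vectors
its quadratic form is only $O(\sqrt d)$, since those vectors depend on
$O(d)$ parameters. An explicit formula, \eqref{eq:decomposition} below,
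writes $t\,\Id+H$ as a mixture of positive product operators as soon as
$t$ exceeds $2d+1$ times this smaller quantity. So the state is
typically separable for $s\geq Cd^3$. To our knowledge, this bound is new.

The formula itself is old. It is the expansion in rank one projections
used in \cite{BCJLPS,RMNDMC} to study very noisy states, applied to one
factor only. Equivalently, it inverts an entanglement-breaking
depolarizing channel on that factor; compare \cite[Theorem 2]{NOP}. The
closest earlier use that we know of is by Nechita \cite{Nechita}, who
obtained separability of random states in an unbalanced regime by
checking that the preimage under this channel is positive. In our setting
that test would require $s$ of order $d^4$. We use instead that the
preimage need only be positive on product vectors, a principle that
appears in the work of Filippov and Ziman \cite{FZ} on
entanglement-annihilating maps. From \cite{ASY} we keep the definition of
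$s_0$, the duality argument bounding it from below, and the plan of
comparing an expectation with its Gaussian analogue before applying
concentration.

Section \ref{sec:prelim} sets up the tools, states the theorem and reduces
it to three propositions. These are proved in Sections
\ref{sec:transition}, \ref{sec:order} and \ref{sec:small}, which are
independent of each other. Section \ref{sec:remarks} records some
by-products. No result of \cite{ASY} is used in the proof.

\section{Notation, tools and the main theorem}\label{sec:prelim}

Throughout, $d\geq2$ and $s\geq1$ are integers and $n=d^2$. We write $C,c$
for positive absolute constants, not necessarily the same at each
occurrence. The notation $a\lesssim b$ stands for $a\leq Cb$, and
$a\simeq b$ for $a\lesssim b\lesssim a$. The trace, Hilbert--Schmidt and
operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\iy$. The
partial traces over the two factors of $\C^d\otimes\C^d$ are $\tr_1$ and
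$\tr_2$.

\subsection{Separable operators}

Let $\cK$ be the convex cone generated by the operators $P\otimes Q$, with
$P,Q$ positive semidefinite on $\C^d$. This cone is closed and contains
$\Id$. A state, that is, a positive semidefinite operator of trace one, is
\emph{separable} if it lies in $\cK$ and \emph{entangled} otherwise. For a
self-adjoint operator $A$ on $\C^d\otimes\C^d$, put
\[
\|A\|_\otimes=\max_{|x|=|y|=1}
\big|\langle x\otimes y|A|x\otimes y\rangle\big| .
\]
Every element of $\cK$ is a nonnegative combination of projections onto
product vectors, so
\begin{equation}\label{eq:witness}
\tr(AV)\leq\|A\|_\otimes\tr V\qquad\text{for all }V\in\cK .
\end{equation}

Part (a) of the next lemma is the criterion described in the Introduction.
Part (b) is the theorem of Gurvits and Barnum \cite{GB}. For completeness
we prove it through its known dual form (see \cite{SWZ,OWR}), with no
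claim of novelty.

\begin{lemma}\label{lem:separable}
Let $A$ be self-adjoint on $\C^d\otimes\C^d$. Then $A+t\,\Id\in\cK$ under
either of the conditions
\[
\textup{(a)}\quad t\geq(2d+1)\|A\|_\otimes,
\qquad\qquad
\textup{(b)}\quad t\geq\|A\|_2 .
\]
\end{lemma}

\begin{proof}
Let $dx$ be the uniform probability measure on the unit sphere of $\C^d$,
and let $P_x=|x\rangle\langle x|$. The standard formulas for the second
and fourth moments of this measure read
\begin{equation}\label{eq:moments}
d\int P_x\,dx=\Id,\qquad
d(d+1)\int\langle x|M|x\rangle\,P_x\,dx=M+(\tr M)\,\Id
\end{equation}
for every $d\times d$ matrix $M$. Define the operator
$A_x=(\langle x|\otimes\Id)\,A\,(|x\rangle\otimes\Id)$ on $\C^d$. Then
\begin{equation}\label{eq:partial}
d\int A_x\,dx=\tr_1A,\qquad
d(d+1)\int P_x\otimes A_x\,dx=A+\Id\otimes\tr_1A .
\end{equation}
Indeed, both identities are linear in $A$, and they follow from
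\eqref{eq:moments} when $A=M\otimes M'$.

(a) By \eqref{eq:moments} and \eqref{eq:partial},
\begin{equation}\label{eq:decomposition}
A+t\,\Id=d\int P_x\otimes\big[(d+1)A_x-\tr_1A+t\,\Id\big]\,dx .
\end{equation}
We have $\|A_x\|_\iy\leq\|A\|_\otimes$ for every $x$, and hence
$\|\tr_1A\|_\iy\leq d\|A\|_\otimes$. The operator in brackets is therefore
positive semidefinite, and the integral lies in $\cK$.

(b) Let $B$ be self-adjoint with $\tr(BV)\geq0$ for all $V\in\cK$. Then
$B_x\geq0$, so $\tr(B_x^2)\leq(\tr B_x)^2$. Here
$\tr(B_x^2)=\tr\big(B(P_x\otimes B_x)\big)$ and
$\tr B_x=\langle x|\tr_2B|x\rangle$. Integrating by means of
\eqref{eq:partial} and \eqref{eq:moments} gives
\[
\|B\|_2^2+\|\tr_1B\|_2^2\leq(\tr B)^2+\|\tr_2B\|_2^2 .
\]
Add the same inequality with the two factors exchanged. Since
$\tr B\geq0$, the result is $\|B\|_2\leq\tr B$. Consequently
$\tr\big(B(A+t\,\Id)\big)\geq t\tr B-\|A\|_2\|B\|_2\geq0$ for every such
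$B$, and $A+t\,\Id\in\cK$ by the separation theorem.
\end{proof}

We measure entanglement by
\[
f(A)=\min\{t\in\R\ :\ A+t\,\Id\in\cK\},
\]
a signed and rescaled version of the random robustness of \cite{VT}. The
minimum exists by Lemma \ref{lem:separable} and because every admissible
$t$ is at least $-\tr A/n$. The function $f$ is subadditive and positively
homogeneous, and
\[
f(A+t\,\Id)=f(A)-t,\qquad\qquad A\in\cK\iff f(A)\leq0 .
\]
Subadditivity gives $-f(-R)\leq f(A+R)-f(A)\leq f(R)$, so Lemma
\ref{lem:separable} yields
\begin{equation}\label{eq:lipschitz}
|f(A+R)-f(A)|\leq\min\big(3d\,\|R\|_\otimes,\ \|R\|_2\big)
\end{equation}
for all self-adjoint $A$ and $R$.

\subsection{Gaussian matrices}

Let $X$ be an $n\times s$ matrix of independent standard complex Gaussian
variables, so that each $|X_{ij}|^2$ is exponential with mean $1$.
Identify $\C^n$ with $\C^d\otimes\C^d$ and set
\[
W=XX^\dagger,\qquad H_s=\frac{W-s\,\Id}{\sqrt s}.
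\]
All entries of $H_s$ have mean $0$ and variance $1$. The vector
$X/\|X\|_2$ is uniform on the unit sphere of $\C^n\otimes\C^s$, and its
reduced state on $\C^n$ is $\rho=W/\tr W$. This is the \emph{random
induced state}, whose law is denoted by $\mu_{n,s}$. Thus
\[
\pi_{d,s}:=\P(\rho\text{ is separable})=\P(X\in\cA),
\qquad\text{where }\
\cA=\{Y\in\C^{n\times s}:YY^\dagger\in\cK\}.
\]

We also use an $n\times n$ GUE matrix $G$. It is self-adjoint, and its
entries on and below the diagonal are independent standard Gaussian
variables, real on the diagonal and complex below it. Equivalently, $G$ is
a standard Gaussian vector in the space of self-adjoint matrices. The only
information we need on norms of random matrices comes from the usual net
argument.

\begin{lemma}\label{lem:net}
Let $H=G$, or let $H=H_s$ with $s\geq n/4$. Then
\[
\big(\E\|H\|_\otimes^4\big)^{1/4}\lesssim\sqrt d,\qquad
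\big(\E\|H\|_\iy^4\big)^{1/4}\lesssim d .
\]
\end{lemma}

\begin{proof}
Fix a unit vector $v$ and let $\xi_v=\langle v|H|v\rangle$. This variable
is either standard normal or of the form $(S-s)/\sqrt s$, where $S$ is a
sum of $s$ independent exponential variables of mean $1$. Since
$e^{-u}/(1-u)\leq e^{u^2}$ for $|u|\leq1/2$, in both cases
$\E e^{\lambda\xi_v}\leq e^{\lambda^2}$ for $|\lambda|\leq d/4$.

The unit sphere of $\C^m$ has a $1/4$-net $\cN_m$ of at most $9^{2m}$
points, and $\|M\|_\iy\leq2\max_{v\in\cN_m}|\langle v|M|v\rangle|$ for
self-adjoint $M$. Using this once in each factor, or once in $\C^n$, we get
\[
\|H\|_\otimes\leq4\max_{x,y\in\cN_d}|\xi_{x\otimes y}|,\qquad
\|H\|_\iy\leq2\max_{v\in\cN_n}|\xi_v| .
\]
Let $\zeta$ be either maximum, and put $m=d$ in the first case and $m=n$
in the second. The union bound and Markov's inequality with
$\lambda=\pm\sqrt m/4$ give, for $t\geq40$,
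\[
\P(\zeta>t\sqrt m)\leq2\cdot9^{4m}e^{m/16-tm/4}
\leq e^{m(10-t/4)}\leq e^{10-t/4}.
\]
Hence $\E\zeta^4\lesssim m^2$.
\end{proof}

\subsection{Gaussian concentration}

Let $\gamma$ be the standard Gaussian measure on $\R^m$, and let $\nu$ be
a probability measure with a density with respect to $\gamma$. Talagrand's
inequality \cite{Talagrand} states that there are random vectors $Z,Z'$
with laws $\gamma,\nu$ such that
$\E|Z-Z'|^2\leq2\int\log(d\nu/d\gamma)\,d\nu$. Take for $\nu$ the measure
$\gamma$ conditioned on a set. As the real coordinates of $X$ have
variance $1/2$, we obtain
\begin{equation}\label{eq:talagrand}
\E\dist(X,\cB)^2\leq\log\frac1{\P(X\in\cB)}
\end{equation}
for every Borel set $\cB\subset\C^{n\times s}$ of positive measure. Here
and below, distances are taken in the Hilbert--Schmidt norm.

\subsection{The threshold theorem}

The following is \cite[Theorem 2.3]{ASY}, with the upper bound $Cd^3$ in
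place of $Cd^3\log^2d$.

\begin{theorem}\label{thm:main}
There are effectively computable absolute constants $C,c>0$ and a function
$s_0(d)$ with
\[
cd^3\leq s_0(d)\leq Cd^3\qquad(d\geq2)
\]
for which the following holds. For each $\e>0$ there is $c(\e)>0$,
depending only on $\e$, such that a random state $\rho$ on
$\C^d\otimes\C^d$ with law $\mu_{d^2,s}$ satisfies
\begin{itemize}
\item[(i)] $\P(\rho\textup{ is separable})\leq2\exp(-c(\e)d^3)$ whenever
$s\leq(1-\e)s_0(d)$;
\item[(ii)] $\P(\rho\textup{ is entangled})\leq2\exp(-c(\e)s)$ whenever
$s\geq(1+\e)s_0(d)$.
\end{itemize}
One can take $c(\e)=c\min(\e,1)^6$.
\end{theorem}

Without the logarithm, the transition for systems of particles found in
\cite[Corollary 2.4]{ASY} can be located up to an additive constant.

\begin{corollary}
Let $N$ particles with $q\geq2$ levels each be in a uniformly random pure
state, and fix two disjoint groups of $k\geq1$ particles. With probability
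at least $1-2\exp(-cq^{3N/5})$, the joint state of the two groups is
separable if $k\leq N/5-C$, and entangled if $k\geq N/5+C$.
\end{corollary}

Indeed, here $d=q^k$ and $s=q^{N-2k}$, so $s/d^3=q^{N-5k}$, and Theorem
\ref{thm:main} applies with $\e=1/2$.

\begin{definition}\label{def:s0}
We set $s_0=s_0(d)=\big(\E f(G)\big)^2$.
\end{definition}

Note that $\E f(G)\geq-\E\tr G/n=0$. We check in Section \ref{sec:width}
that this is the same function $s_0$ as in \cite{ASY}.

\subsection{Structure of the proof}

The state $\rho$ is separable exactly when $f(H_s)\leq\sqrt s$. If $H_s$
could be replaced by $G$, and $f(G)$ by its mean, this condition would
read $s\geq s_0$. The first proposition justifies both replacements when
$s$ is at least of order $d^3$. The second finds the order of $s_0$, and
the third handles smaller environments.

\begin{proposition}\label{prop:transition}
For every $\kappa>0$ there is $K=K(\kappa)$ with the following property.
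If $0<\e\leq1$ and $s\geq\max(\kappa d^3,K\e^{-6})$, then
\[
\pi_{d,s}\leq e^{-c\e^2s}\ \text{ if }s\leq(1-\e)s_0,
\qquad
1-\pi_{d,s}\leq e^{-c\e^2s}\ \text{ if }s\geq(1+\e)s_0 .
\]
\end{proposition}

\begin{proposition}\label{prop:order}
We have $s_0(d)\simeq d^3$.
\end{proposition}

\begin{proposition}\label{prop:small}
There is an absolute constant $c_1>0$ such that $\pi_{d,s}\leq e^{-cd^4}$
whenever $s\leq c_1d^3$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bounds on $s_0$ are Proposition \ref{prop:order}. It suffices to treat
$\e\leq1$. Fix an absolute constant $0<\kappa\leq c_1$ such that
$s_0(d)\geq\kappa d^3$ for all $d$, and let $K=K(\kappa)$.

If $s<\kappa d^3$, then only (i) is relevant, and it follows from
Proposition \ref{prop:small}. If $s\geq\kappa d^3$, it is enough in both
(i) and (ii) to bound the probability by $2\exp(-c\e^6s)$. For
$s\geq K\e^{-6}$ this follows from Proposition \ref{prop:transition}. For
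$s<K\e^{-6}$ the bound is at least $1$, provided that $c\leq(\log2)/K$.
All constants in the proofs below come from explicit inequalities, so they
are effectively computable.
\end{proof}

\section{Proof that the transition takes place at $s_0$}
\label{sec:transition}

We first compare the means of $f(H_s)$ and $f(G)$. To do so we construct
$G$ from $X$, using the classical Bartlett decomposition (see
\cite{Goodman} for the complex case). The difference $H_s-G$ splits into
two terms, one for each bound in \eqref{eq:lipschitz}.

\begin{lemma}\label{lem:comparison}
If $s\geq n$, then $\big|\E f(H_s)-\E f(G)\big|\lesssim d+d^4/s$.
\end{lemma}

\begin{proof}
The Gram--Schmidt process applied to the rows of $X$ gives $X=(D+L)Q$,
where $Q$ has orthonormal rows, $D$ is diagonal and positive, and $L$ is
strictly lower triangular. Condition on the first $j-1$ rows of $X$. The
coordinates of the $j$th row along the first $j-1$ rows of $Q$ are then
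independent standard complex Gaussian variables. The remaining component
is an independent standard Gaussian vector in complex dimension $s-j+1$.
Hence the entries of $D$ and $L$ are all independent, those of $L$ below
the diagonal are standard complex Gaussian, and $D_{jj}^2$ has mean and
variance $s-j+1$.

Let $\Gamma$ be an independent diagonal matrix with independent $N(0,1)$
diagonal entries. Then $G=L+L^\dagger+\Gamma$ is a GUE matrix. Put
$\Delta=D-\sqrt s\,\Id$. Expanding $W=(D+L)(D+L)^\dagger$ and using
$\E D^2+\E LL^\dagger=s\,\Id$, we find that
$\sqrt s\,(H_s-G)=R+R'$, where
\[
R=\big(D^2-\E D^2-\sqrt s\,\Gamma\big)+L\Delta+\Delta L^\dagger,
\qquad
R'=LL^\dagger-\E LL^\dagger .
\]

We estimate $R$ entry by entry. On the diagonal, $\E R_{jj}^2\leq2s$. For
$i>j$ we have $R_{ij}=L_{ij}\Delta_{jj}$, so
\[
\E|R_{ij}|^2=\E(D_{jj}-\sqrt s)^2\leq\frac{\E(D_{jj}^2-s)^2}{s}
\leq1+\frac{n^2}s .
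\]
Therefore $\E\|R\|_2^2\leq3ns+n^4/s$, which gives
$\E\|R\|_2\lesssim\sqrt s\,(d+d^4/s)$.

To estimate $R'$, fill in $L$ on and above the diagonal with new
independent standard complex Gaussian entries, and call the resulting
square matrix $X'$. Then $R'=\E[X'X'^\dagger-n\,\Id\mid L]$, and
$X'X'^\dagger-n\,\Id$ has the law of $\sqrt n\,H_n$. By Jensen's
inequality and Lemma \ref{lem:net},
$\E\|R'\|_\otimes\leq\sqrt n\,\E\|H_n\|_\otimes\lesssim d^{3/2}$.

Two applications of \eqref{eq:lipschitz} now give
\[
\E|f(H_s)-f(G)|\leq\frac{\E\|R\|_2+3d\,\E\|R'\|_\otimes}{\sqrt s}
\lesssim d+\frac{d^4}s+\frac{d^{5/2}}{\sqrt s}.
\]
The last term is the geometric mean of the other two, so it can be dropped.
\end{proof}

Next we show that the sign of $\E f(W)$ decides the typical behavior.

\begin{lemma}\label{lem:concentration}
Let $s\geq n$ and $0<\eta\leq1$. If $\E f(W)\geq\eta s$, then
$\pi_{d,s}\leq e^{-c\eta^2s}$. If $\E f(W)\leq-\eta s$, then
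$1-\pi_{d,s}\leq e^{-c\eta^2s}$.
\end{lemma}

\begin{proof}
Let $\cB$ be $\cA$ in the first case and its complement in the second.
Write $\P(X\in\cB)=e^{-\ell}$, where we may assume $\ell<\iy$, and let
$\delta=\dist(X,\cB)$. For $Y=X+Z$ we have
\begin{equation}\label{eq:expand}
YY^\dagger-W=XZ^\dagger+ZX^\dagger+ZZ^\dagger .
\end{equation}
By \eqref{eq:lipschitz}, it follows that
$|f(YY^\dagger)-f(W)|\leq2\|X\|_\iy\|Z\|_2+\|Z\|_2^2$. For $Y\in\cB$ we
have $f(YY^\dagger)\leq0$ in the first case and $f(YY^\dagger)>0$ in the
second. Taking the infimum over $Y\in\cB$, we get
\[
\pm f(W)\leq2\|X\|_\iy\,\delta+\delta^2,
\]
with the sign $+$ in the first case and $-$ in the second. Now
$\E\delta^2\leq\ell$ by \eqref{eq:talagrand}, and
$\E\|X\|_\iy^2\leq s+\sqrt s\,\E\|H_s\|_\iy\lesssim s$ by Lemma
\ref{lem:net}. Taking expectations and using the Cauchy--Schwarz
inequality gives $\eta s\lesssim\sqrt{s\ell}+\ell$. Hence
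$\ell\gtrsim\eta^2s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:transition}]
Since $s\geq\kappa d^3$, we have $d\leq(s/\kappa)^{1/3}$ and
$d^4/s\leq d/\kappa$. In particular $s\geq n$ if $K\geq\kappa^{-2}$. As
$f(W)=\sqrt s\,f(H_s)-s$, Lemma \ref{lem:comparison} gives
\[
\left|\frac{\E f(W)}s-\Big(\sqrt{\frac{s_0}s}-1\Big)\right|
\leq C(1+\kappa^{-1})\kappa^{-1/3}s^{-1/6}\leq\frac\e8 ,
\]
provided that $K$ is large enough in terms of $\kappa$. The quantity
$\sqrt{s_0/s}-1$ is at least $\e/4$ when $s\leq(1-\e)s_0$, and at most
$-\e/4$ when $s\geq(1+\e)s_0$. Apply Lemma \ref{lem:concentration} with
$\eta=\e/8$.
\end{proof}

\section{The order of $s_0$}\label{sec:order}

\begin{proof}[Proof of Proposition \ref{prop:order}]
The upper bound is immediate from Lemmas \ref{lem:separable}(a) and
\ref{lem:net}:
\[
\sqrt{s_0}=\E f(G)\leq(2d+1)\E\|G\|_\otimes\lesssim d^{3/2}.
\]

For the lower bound, let $G_0=G-(\tr G/n)\,\Id$. Then $f(G_0)\geq0$ and
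$\E f(G_0)=\sqrt{s_0}$. Moreover $\|G_0\|_\otimes\leq2\|G\|_\otimes$,
because the trace can be computed in a product basis. Inequality
\eqref{eq:witness} with $A=G_0$ and $V=G_0+f(G_0)\,\Id$ reads
\[
\|G_0\|_2^2\leq n\,\|G_0\|_\otimes\,f(G_0).
\]
Take square roots, then expectations, and apply the Cauchy--Schwarz
inequality. Since $G_0$ is a standard Gaussian vector in dimension
$n^2-1$, we obtain
\[
n^2\simeq\big(\E\|G_0\|_2\big)^2\leq n\,\E\|G_0\|_\otimes\,\E f(G_0)
\lesssim n\sqrt{d\,s_0}.
\]
Thus $s_0\gtrsim n^2/d=d^3$.
\end{proof}

\section{Entanglement for small environments}\label{sec:small}

For very small $s$ we use the known fact that the range of $\rho$ contains
no product vector \cite{WS}, together with the range criterion of
\cite{Horodecki}. For larger $s$ we test the state against itself, a
device used for instance in \cite{Lancien}, and combine this with
\eqref{eq:talagrand}.

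\begin{proof}[Proof of Proposition \ref{prop:small}]
Suppose first that $s<n/4$, which implies $2d+s-1<n$. If $\rho$ is
separable, its range, which is the span of the columns of $X$, contains a
nonzero product vector. Some column of $X$ is then a product vector plus a
linear combination of the other $s-1$ columns. With those other columns
fixed, the vectors of this form make up the image of $\C^{2d+s-1}$ under a
polynomial map, which is a null set in $\C^n$. So $\pi_{d,s}=0$.

Now let $s\geq n/4$. Write $\pi_{d,s}=e^{-\ell}$, where we may assume
$\ell<\iy$. Let $\delta=\dist(X,\cA)$, attained at $Y\in\cA$. Since
$0\in\cA$, we have $\delta\leq\|X\|_2$. Hence $\|Y\|_2\leq2\|X\|_2$ and,
by \eqref{eq:expand}, $\|W-YY^\dagger\|_1\leq3\|X\|_2\,\delta$. Applying
\eqref{eq:witness} to $V=YY^\dagger$, we get
\[
\tr(H_sW)\leq\tr(H_sYY^\dagger)+\|H_s\|_\iy\|W-YY^\dagger\|_1
\leq4\|H_s\|_\otimes\|X\|_2^2+3\|H_s\|_\iy\|X\|_2\,\delta .
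\]
The left-hand side has expectation $\sqrt s\,\E\|H_s\|_2^2=n^2\sqrt s$. On
the right we use H\"older's inequality, together with Lemma \ref{lem:net},
the identity $\E\|X\|_2^4=ns(ns+1)$, and the bound $\E\delta^2\leq\ell$
from \eqref{eq:talagrand}. The result is
\[
n^2\sqrt s\lesssim\sqrt d\,ns+d\sqrt{ns}\,\sqrt\ell,
\qquad\text{that is,}\qquad
d^2\lesssim\sqrt{ds}+\sqrt\ell .
\]
If $s\leq c_1d^3$ with $c_1$ small enough, this forces $\ell\gtrsim d^4$.
\end{proof}

The proof of Theorem \ref{thm:main} is now complete.

\section{Further remarks}\label{sec:remarks}

\subsection{The mean width of the polar of the set of separable states}
\label{sec:width}

Let $\cS_0$ be the set of separable states translated by $-\Id/n$, viewed
in the space of self-adjoint operators of trace zero. For $A$ in that
space and $t>0$, we have $A\in t\cS_0$ if and only if
$A+(t/n)\,\Id\in\cK$. The gauge of $\cS_0$ is therefore $nf$, and
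Definition \ref{def:s0} agrees with the definition
$s_0=(\E\|G_0\|_{\cS_0}/d^2)^2$ used in \cite{ASY}. The mean width of the
polar body $\cS_0^\circ$ equals $\E\|G_0\|_{\cS_0}/\E\|G_0\|_2$, so it is
of order $d^{3/2}$. This answers the question in \cite[Section 7.3]{ASY}.

\subsection{The width of the transition}

For $d$ larger than an absolute constant, we may take $\e=Cd^{-1/2}$ in
Proposition \ref{prop:transition}. Together with Propositions
\ref{prop:order} and \ref{prop:small}, this shows for such $d$ that
$\pi_{d,s}\leq e^{-cd^2}$ when $s\leq s_0-Cd^{5/2}$, and that
$\pi_{d,s}\geq1-e^{-cd^2}$ when $s\geq s_0+Cd^{5/2}$. We do not claim that
the exponent $5/2$ is optimal.

\subsection{Unbalanced and multipartite systems}

Define $f$, $\|\cdot\|_\otimes$ and $G$ in the same way on other tensor
products. On $\C^{d_1}\otimes\C^{d_2}$ with $2\leq d_1\leq d_2$, formula
\eqref{eq:decomposition} gives $f\leq(2d_1+1)\|\cdot\|_\otimes$, and the
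net argument gives $\E\|G\|_\otimes\lesssim\sqrt{d_2}$. Hence
$(\E f(G))^2\lesssim d_1^2d_2$. For full separability on
$(\C^d)^{\otimes k}$, formula \eqref{eq:decomposition} and induction on
$k$ give $f\leq(2d+1)^{k-1}\|\cdot\|_\otimes$. Hence
$(\E f(G))^2\leq C_kd^{2k-1}$, with $C_k$ depending only on $k$. These
bounds remove the logarithms from the estimates of the threshold functions
in \cite[Sections 5 and 7.2]{ASY}. We have not reproved the other
assertions of those sections.

\end{document}
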